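\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{A One-Step Proof for Non-Ergodic Markovian Mirror Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Biyikoglu and Srikant proved an $\mathcal{O}(T^{-1/2})$ bound on the expected suboptimality of mirror descent driven by a possibly periodic Markov chain with unbounded noise. We give a shorter, self-contained proof of their theorem, with the same constants and for all non-increasing step sizes. One scalar function is added to the Bregman divergence, after which a single one-step inequality telescopes. No splitting of the accumulated noise or summation by parts is needed. We also verify the hypotheses under a Lyapunov drift condition using one short lemma. The same proof then covers nonsmooth convex losses that the original hypotheses exclude.
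\end{abstract}

\section{Introduction}

Mirror descent \cite{NY,BT} minimizes a convex function by subgradient steps whose length is measured by a Bregman divergence. With unbiased subgradients, its analysis is brief \cite{NJLS}. Each step pays for the current suboptimality with a decrease in the divergence to a minimizer, up to a second-order error, and these decreases telescope.

Subgradients sampled along a Markov chain are biased. Duchi et al.\ \cite{DAJJ} control the bias through a mixing time, and Fort et al.\ \cite{FJL} through a forgetting condition. Periodic chains do not mix, but they can be treated through Poisson's equation, a classical tool of stochastic approximation \cite{BMP}. Haque and Maguluri \cite{HM} use it to obtain finite-time bounds with unbounded noise.

The theorem we reprove is due to Biyikoglu and Srikant \cite[Theorem 4.1]{BS}, whose proof is the only earlier one known to us. They derive a step-length bound and a descent inequality separately, sum over time, and split the accumulated noise into three sums. These are handled by summation by parts, a Lipschitz estimate, and a martingale argument, respectively. Paul and Bhatnagar \cite{PB} use a related decomposition for bounded, iterate-dependent noise.

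We use instead the perturbed Lyapunov function method associated with Kushner \cite{KY}, in which a small correction to the potential cancels the bias. Recent instances are \cite{LXZ,AMZ}. The closest is that of Liu, Xie and Zhang \cite{LXZ}, who add to a smooth Moreau envelope a Poisson correction and a further term that absorbs the residual errors. Those results concern additive recursions with smooth Lyapunov functions and do not contain the theorem of \cite{BS}. Thus neither the method nor the theorem is ours. What this note contributes is the following.

\textbf{A One-Step Proof of the Convergence Theorem:} The algorithm enters through one standard inequality, which also gives the step-length bound when evaluated at the current iterate. The noise enters through one scalar Lipschitz function. We choose the free additive constant in this function so that its \emph{mean} is nonnegative. Decreasing the step size can then only decrease the expected potential, so differences of step sizes never have to be estimated.

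\textbf{A Direct Solution of the Poisson Equation:} For countable chains, \cite[Section 6]{BS} verifies the hypotheses using stopping-time estimates, an embedded chain, and a cited existence theorem. We replace these by one lemma, with constants that are no larger.

\textbf{Allowing Nonsmooth Losses:} The scalar function can be built from loss values instead of subgradients. For convex Lipschitz losses, this removes every continuity requirement on the stochastic subgradients.

Section 2 states the problem and the assumptions. Section 3 contains the entire proof of the main theorem. Section 4, on which that proof does not depend, treats chains with a drift condition and nonsmooth losses.

\section{Problem Description and Assumptions}

Let $\Theta\subset\mathbb{R}^n$ be compact and convex, and let $\|\cdot\|$ be a norm with dual $\|\cdot\|_*$. The goal is to minimize $\bar f(\theta):=\E_{X\sim\pi}[f(\theta,X)]$ over $\Theta$. Given a deterministic $\theta_0$ and deterministic step sizes $\epsilon_0\ge\epsilon_1\ge\dots>0$, Markovian mirror descent sets
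\begin{equation}\label{update}
\theta_{t+1}=\arg\min_{\theta\in\Theta}\ \langle g(\theta_t,X_t),\theta\rangle+\frac{1}{\epsilon_t}D_h(\theta,\theta_t),
\end{equation}
where $D_h(\theta',\theta):=h(\theta')-h(\theta)-\langle\nabla h(\theta),\theta'-\theta\rangle$. All functions are taken to be measurable.

\medskip\noindent
\textbf{Assumption 2.1.} The sequence $\{X_t\}$ is a time-homogeneous Markov chain on $\mathcal{X}$, and $\pi$ is stationary for it. We write $\mathbb{P}_x$ and $\E_x$ when $X_0=x$, and we fix an initial state $x_0$.

\medskip\noindent
\textbf{Assumption 2.2.} The iterates are well defined and lie in a set $\widetilde\Theta\subseteq\Theta$ at whose points $h$ is differentiable. In addition:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The diameter of $\Theta$ is at most $R$ in $\|\cdot\|$ and at most $R_*$ in $\|\cdot\|_*$.
\item For some $\mu>0$, $D_h(\theta',\theta)\ge\frac{\mu}{2}\|\theta'-\theta\|^2$ whenever $\theta'\in\Theta$ and $\theta\in\widetilde\Theta$.
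\item The function $\bar f$ is finite and convex on $\Theta$ and has a minimizer $\theta^\star$, with $D_h(\theta^\star,\theta_0)\le M$.
\item For $\theta\in\widetilde\Theta$, the mean $\bar g(\theta):=\E_{X\sim\pi}[g(\theta,X)]$ exists and belongs to $\partial\bar f(\theta)$.
\end{enumerate}

\noindent
\textbf{Assumption 2.3.} For some $A_1:\mathcal{X}\to[0,\infty)$, we have $\|g(\theta,x)\|_*\le A_1(x)$ on $\widetilde\Theta\times\mathcal{X}$.

\medskip\noindent
\textbf{Assumption 2.4.} There are $V_\theta:\mathcal{X}\to\mathbb{R}^n$ and $B_1,B_2:\mathcal{X}\to[0,\infty)$ such that, for $\theta,\theta'\in\widetilde\Theta$ and $x\in\mathcal{X}$,
\begin{gather}
g(\theta,x)-\bar g(\theta)=V_\theta(x)-\E_x[V_\theta(X_1)],\label{poisson}\\
\|V_\theta(x)\|_*\le B_1(x),\qquad \|V_{\theta'}(x)-V_\theta(x)\|\le B_2(x)\|\theta'-\theta\|.\label{Vbounds}
\end{gather}

\noindent
\textbf{Assumption 2.5.} There are finite constants $C_i=C_i(x_0)$ such that, for every $t\ge0$,
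\begin{align*}
\E_{x_0}[B_1(X_t)]&\le C_1, & \E_{x_0}[A_1(X_t)^2]&\le C_2,\\
\E_{x_0}[A_1(X_t)B_1(X_{t+1})]&\le C_3, & \E_{x_0}[A_1(X_t)B_2(X_{t+1})]&\le C_4.
\end{align*}

\noindent
\emph{Remark.} These are Assumptions 3.1--3.5 of \cite{BS}, without the clauses that the theorem does not need. The state space is arbitrary, the chain may be periodic, and $A_1,B_1,B_2$ may be unbounded.

\section{Convergence Analysis}

We now state and prove the main theorem.

\medskip\noindent
\textbf{Theorem 3.1} (Theorem 4.1 of \cite{BS})\textbf{.} \emph{Let $\bar\theta_T:=\sum_{t=0}^T\epsilon_t\theta_t\big/\sum_{t=0}^T\epsilon_t$ and $\Gamma:=\frac1\mu\left(\frac{C_2}{2}+C_3+R_*C_4\right)$. Under Assumptions 2.1--2.5, for every $T\ge0$,}
\begin{equation}\label{main}
0\le\E_{x_0}[\bar f(\bar\theta_T)]-\bar f(\theta^\star)\le\frac{M+2C_1R\,\epsilon_0+\Gamma\sum_{t=0}^T\epsilon_t^2}{\sum_{t=0}^T\epsilon_t}.
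\end{equation}

\begin{proof}
Write $\E=\E_{x_0}$, $g_t=g(\theta_t,X_t)$ and $s_t=\|\theta_{t+1}-\theta_t\|$. We first derive the standard mirror descent inequality \cite[Lemma 2.1]{NJLS}. For $\theta\in\Theta$, first-order optimality in \eqref{update} and the definition of $D_h$ give
\[
\epsilon_t\langle g_t,\theta_{t+1}-\theta\rangle
\le\langle\nabla h(\theta_{t+1})-\nabla h(\theta_t),\theta-\theta_{t+1}\rangle
=D_h(\theta,\theta_t)-D_h(\theta,\theta_{t+1})-D_h(\theta_{t+1},\theta_t).
\]
Add $\epsilon_t\langle g_t,\theta_t-\theta_{t+1}\rangle\le\frac{\epsilon_t^2}{2\mu}A_1(X_t)^2+\frac\mu2s_t^2$ and use Assumption 2.2(ii) to get
\begin{equation}\label{md}
\epsilon_t\langle g_t,\theta_t-\theta\rangle\le D_h(\theta,\theta_t)-D_h(\theta,\theta_{t+1})+\frac{\epsilon_t^2}{2\mu}A_1(X_t)^2.
\end{equation}
At $\theta=\theta_t$, where $D_h(\theta_t,\theta_{t+1})\ge\frac\mu2s_t^2$, this yields $s_t\le\epsilon_tA_1(X_t)/\mu$.

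Define $u(\theta,x):=RC_1+\langle V_\theta(x),\theta^\star-\theta\rangle$. For $\theta,\theta'\in\widetilde\Theta$,
\begin{align}
|u(\theta,x)-RC_1|&\le RB_1(x),\label{ua}\\
u(\theta',x)-u(\theta,x)&\le\bigl(B_1(x)+R_*B_2(x)\bigr)\|\theta'-\theta\|,\label{ub}\\
\bar f(\theta)-\bar f(\theta^\star)&\le\langle g(\theta,x),\theta-\theta^\star\rangle+u(\theta,x)-\E_x[u(\theta,X_1)].\label{uc}
\end{align}
The first two follow from \eqref{Vbounds}, since the left side of \eqref{ub} is $\langle V_\theta(x),\theta-\theta'\rangle+\langle V_{\theta'}(x)-V_\theta(x),\theta^\star-\theta'\rangle$. The third is the subgradient inequality, since its right side is $\langle\bar g(\theta),\theta-\theta^\star\rangle$ by \eqref{poisson}.

Put $d_t:=\E[D_h(\theta^\star,\theta_t)]$ and $a_t:=\E[u(\theta_t,X_t)]$. Then $0\le d_t<\infty$ by \eqref{md} and induction, and $0\le a_t\le2RC_1$ by \eqref{ua}. Evaluate \eqref{uc} at $(\theta_t,X_t)$. As $\theta_t$ is a function of $X_0,\dots,X_{t-1}$, the Markov property gives the first line of
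\begin{align*}
\epsilon_t\,\E[\bar f(\theta_t)-\bar f(\theta^\star)]
&\le\epsilon_t\,\E\langle g_t,\theta_t-\theta^\star\rangle+\epsilon_t\bigl(a_t-\E[u(\theta_t,X_{t+1})]\bigr)\\
&\le d_t-d_{t+1}+\frac{C_2}{2\mu}\epsilon_t^2+\epsilon_t\Bigl(a_t-a_{t+1}+\frac{C_3+R_*C_4}{\mu}\,\epsilon_t\Bigr)\\
&\le(d_t+\epsilon_ta_t)-(d_{t+1}+\epsilon_{t+1}a_{t+1})+\Gamma\epsilon_t^2.
\end{align*}
The second line applies Assumption 2.5 to \eqref{md} at $\theta^\star$ and to \eqref{ub} with $s_t\le\epsilon_tA_1(X_t)/\mu$. The third uses $a_{t+1}\ge0$ and $\epsilon_{t+1}\le\epsilon_t$.

The potential $d_t+\epsilon_ta_t$ is nonnegative and starts at no more than $M+2RC_1\epsilon_0$. Summing over $0\le t\le T$ and using the convexity of $\bar f$ gives the upper bound in \eqref{main}. The lower bound holds because $\bar\theta_T\in\Theta$.
\end{proof}

\noindent
\textbf{Corollary 3.2} (cf.\ Corollary 4.2 of \cite{BS})\textbf{.} \emph{Let $\alpha>0$. For $\epsilon_t\equiv\alpha/\sqrt{T+1}$, the expected gap is at most}
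\[
\frac{M/\alpha+\alpha\Gamma}{\sqrt{T+1}}+\frac{2C_1R}{T+1}.
\]
\emph{For $\epsilon_t=\alpha/\sqrt{t+1}$, it is $\mathcal{O}(T^{-1/2}\log T)$.}

\begin{proof}
Substitute into \eqref{main}. In the second case, $\sum_{t\le T}\epsilon_t\ge\alpha\sqrt{T+1}$ and $\sum_{t\le T}\epsilon_t^2\le\alpha^2(1+\log(T+1))$.
\end{proof}

\section{Solution to the Poisson Equation on Finite and Countable State Spaces}

We keep Assumptions 2.1 and 2.2 and derive the others from the drift and growth conditions of \cite[Section 6]{BS}. The solution used below is the classical sum up to a return time, and bounding it through a drift inequality is also classical \cite{GM,MT}. We give a direct matrix argument.

\subsection{Chains with a Lyapunov Drift}

\textbf{Assumption 4.1.} The space $\mathcal{X}$ is finite or countable, and the transition matrix $P$ is irreducible. For some $W:\mathcal{X}\to[1,\infty)$, nonempty finite $F\subseteq\mathcal{X}$, $\lambda\in[0,1)$ and $K\ge1$, we have $PW\le\lambda W+K\one_F$.

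\medskip
Every irreducible finite chain qualifies, with $W\equiv1$ and $F=\mathcal{X}$. Set $w:=\sqrt W$, $\rho:=\sqrt\lambda$ and $k:=\sqrt K$. As observed in \cite{BS}, Jensen's inequality gives
\begin{equation}\label{drift}
Pw\le\rho w+k\one_F.
\end{equation}
Fix $z\in F$, let $Q$ be $P$ with column $z$ replaced by zeros, and define
\[
G:=\sum_{j\ge0}Q^j,\qquad L:=\sup_{x}\,(G\one_F)(x)\ge1,\qquad \beta:=\frac{1-\rho+k}{(1-\rho)^2},\qquad b:=\beta\,(w+kL-1).
\]

\noindent
\textbf{Lemma 4.2.} \emph{Both $L$ and $\pi w$ are finite. Let $\phi$ map $\mathcal{X}$ into a finite-dimensional space with norm $|\cdot|$, and suppose $|\phi|\le cw$ for a constant $c$. Then $H\phi:=G(\phi-\pi\phi)$ converges absolutely, and}
\[
(I-P)H\phi=\phi-\pi\phi,\qquad |H\phi|\le c\,b.
\]

\begin{proof}
The number $(Q^m\one)(x)$ is the probability, starting from $x$, of avoiding $z$ at times $1,\dots,m$. As $P$ is irreducible and $F$ is finite, there are $m\ge1$ and $\delta>0$ for which the first of the inequalities
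\[
\delta\one_F\le\one-Q^m\one,\qquad (1-\rho)w\le(I-Q)(w-\one)+k\one_F
\]
holds. The second follows from \eqref{drift} and $Q(w-\one)\le P(w-\one)$. Apply $\sum_{j<N}Q^j$ to both; every term is finite by \eqref{drift}. The sums telescope, and letting $N\to\infty$ gives
\begin{equation}\label{green}
L\le m/\delta,\qquad (1-\rho)\,Gw\le w+kL-1.
\end{equation}
In particular $G\one<\infty$, so $Q^N\one\to0$ pointwise and $\pi Q^N\one\to0$ by dominated convergence.

Stationarity reads $\pi=\pi(z)e_z+\pi Q$, where $e_z$ is the unit row vector at $z$. Iterating it gives $\pi=\pi(z)G(z,\cdot)$. Hence $\pi(z)>0$ and $\pi w<\infty$, and integrating \eqref{drift} gives $\pi w\le k/(1-\rho)$. Thus $|\phi-\pi\phi|\le c\,(1+\frac{k}{1-\rho})w$, and \eqref{green} yields absolute convergence and $|H\phi|\le cb$.

Finally, $(H\phi)(z)=\pi(\phi-\pi\phi)/\pi(z)=0$. Therefore $PH\phi=QH\phi=H\phi-(\phi-\pi\phi)$.
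\end{proof}

\noindent
\textbf{Theorem 4.3} (cf.\ Theorems 6.7 and 6.8 of \cite{BS})\textbf{.} \emph{Let Assumption 4.1 hold. Suppose that, on $\widetilde\Theta$, $\|g(\cdot,x)\|_*\le D_1w(x)$ and $g(\cdot,x)-r(\cdot)$ is $D_2w(x)$-Lipschitz in $\|\cdot\|$, for some function $r$ independent of $x$. Put $\sigma:=\bigl(W(x_0)+\frac{K}{1-\lambda}\bigr)^{1/2}$ and $\gamma:=\beta(\sigma+kL-1)$. Then Assumptions 2.3--2.5 hold with $A_1=D_1w$, $B_i=D_ib$ and}
\begin{equation}\label{constants}
C_1=D_1\gamma,\qquad C_2=D_1^2\sigma^2,\qquad C_3=D_1^2\sigma\gamma,\qquad C_4=D_1D_2\sigma\gamma.
\end{equation}

\begin{proof}
Take $V_\theta:=Hg(\theta,\cdot)$. Lemma 4.2 gives \eqref{poisson} and the first bound in \eqref{Vbounds}. Since $H$ is linear and annihilates constants, the second bound follows by applying the lemma to $g(\theta',\cdot)-g(\theta,\cdot)-r(\theta')+r(\theta)$. Iterating $PW\le\lambda W+K$ gives $\E_{x_0}[w(X_t)^2]\le\sigma^2$, so $\E_{x_0}[b(X_t)^2]\le\gamma^2$ by Minkowski's inequality. Cauchy--Schwarz now gives \eqref{constants}.
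\end{proof}

\noindent
\emph{Remark.} These constants are at most those in \cite[Appendix C]{BS}. Indeed, our $L$ is the smallest constant allowed in their Lemma 6.4, $w(z)\ge1$, and $\sigma\le w(x_0)+k/(1-\rho)$.

\subsection{Nonsmooth Convex Losses}

The proof of Theorem 3.1 uses $V$ only through \eqref{ua}--\eqref{uc}. If each loss is convex, we can obtain these inequalities from loss values, the quantities also used in the mixing argument of \cite{DAJJ}.

\medskip\noindent
\textbf{Corollary 4.4.} \emph{Let Assumption 4.1 hold. Suppose each $f(\cdot,x)$ is convex and $D_1w(x)$-Lipschitz on $\Theta$, and that $g(\theta,x)\in\partial_\theta f(\theta,x)$ with $\|g(\theta,x)\|_*\le D_1w(x)$ for $\theta\in\widetilde\Theta$. Then \eqref{main} holds with $C_1,C_2,C_3$ as in \eqref{constants} and $C_4=0$.}

\begin{proof}
Let $\phi_\theta:=f(\theta^\star,\cdot)-f(\theta,\cdot)$ and $u(\theta,\cdot):=RC_1+H\phi_\theta$. We have $|\phi_\theta|\le RD_1w$ and $|\phi_{\theta'}-\phi_\theta|\le\|\theta'-\theta\|D_1w$. Lemma 4.2 therefore gives \eqref{ua} and \eqref{ub} with $B_1=D_1b$ and $B_2=0$, as well as
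\[
\bar f(\theta)-\bar f(\theta^\star)=f(\theta,x)-f(\theta^\star,x)+u(\theta,x)-\E_x[u(\theta,X_1)].
\]
The subgradient inequality for $f(\cdot,x)$ turns this into \eqref{uc}. The moment bounds are those in the proof of Theorem 4.3, and the proof of Theorem 3.1 applies with this $u$.
\end{proof}

\noindent
\textbf{Example 4.5.} Let the chain alternate between $0$ and $1$, and let $f(\theta,x)=|\theta-x|$ on $\Theta=[-1,2]$, with $h(\theta)=\theta^2/2$ and $g(\theta,x)=\operatorname{sign}(\theta-x)$. Assumption 2.4 would force $g(\theta,0)-g(\theta,1)$ to be Lipschitz, but this function jumps at $0$ and at $1$. So the theorem of \cite{BS} does not apply, whereas Corollary 4.4 gives the rate $\mathcal{O}(T^{-1/2})$.

\section{Conclusion}

The theorem of Biyikoglu and Srikant follows from the usual telescoping proof for unbiased noise once the potential $D_h(\theta^\star,\theta_t)$ is replaced by $D_h(\theta^\star,\theta_t)+\epsilon_tu(\theta_t,X_t)$. The constants are unchanged, so their finite-state estimates in terms of the fundamental matrix and the period \cite[Section 5]{BS}, which we have not revisited, can be inserted as they stand. Any function satisfying \eqref{ua}--\eqref{uc} can serve as $u$, and this is why the proof extends to nonsmooth losses.

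\begin{thebibliography}{99}

\bibitem{AMZ} S.~Agrawal, S.~T. Maguluri, and M.~Zubeldia. Concentration of general stochastic approximation under heavy-tailed Markovian noise. arXiv:2605.20999, 2026.

\bibitem{BT} A.~Beck and M.~Teboulle. Mirror descent and nonlinear projected subgradient methods for convex optimization. \emph{Operations Research Letters}, 31(3):167--175, 2003.

\bibitem{BMP} A.~Benveniste, M.~M\'etivier, and P.~Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.

\bibitem{BS} Y.~A. Biyikoglu and R.~Srikant. Non-ergodic Markovian mirror descent with unbounded noise. arXiv:2610.34433, 2026.

\bibitem{DAJJ} J.~C. Duchi, A.~Agarwal, M.~Johansson, and M.~I. Jordan. Ergodic mirror descent. \emph{SIAM Journal on Optimization}, 22(4):1549--1578, 2012.

\bibitem{FJL} G.~Fort, A.~Juditsky, and J.~Liang. Stochastic mirror descent under dependent observations. arXiv:2610.41251, 2026.

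\bibitem{GM} P.~W. Glynn and S.~P. Meyn. A Liapounov bound for solutions of the Poisson equation. \emph{Annals of Probability}, 24(2):916--931, 1996.

\bibitem{HM} S.~U. Haque and S.~T. Maguluri. Stochastic approximation with unbounded Markovian noise: A general-purpose theorem. arXiv:2410.21704, 2024.

\bibitem{KY} H.~J. Kushner and G.~G. Yin. \emph{Stochastic Approximation and Recursive Algorithms and Applications}. Springer, 2nd edition, 2003.

\bibitem{LXZ} X.~Liu, Z.~Xie, and S.~Zhang. Almost sure convergence rates of stochastic approximation and reinforcement learning via a Poisson--Moreau drift. arXiv:2605.07104, 2026.

\bibitem{MT} S.~P. Meyn and R.~L. Tweedie. \emph{Markov Chains and Stochastic Stability}. Cambridge University Press, 2nd edition, 2009.

\bibitem{NJLS} A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM Journal on Optimization}, 19(4):1574--1609, 2009.

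\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{PB} A.~K. Paul and S.~Bhatnagar. Stochastic mirror descent under iterate-dependent Markov noise: Analysis in the asymptotic and finite time regimes. arXiv:2605.15538, 2026.

\end{thebibliography}

\end{document}
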